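# Dynamic Pricing with Regression Oracles: Instance-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual pricing with Lipschitz demand and an online regression oracle of regret $R$, the known regret guarantee is $\tilde O(T^{2/3}R^{1/3})$. We replace it by a bound that depends on the true revenue curves through an explicit integral of their gaps. The new bound is never of larger order, and it is polynomially smaller under standard growth conditions. An oracle-efficient algorithm attains it with no knowledge of the curves. A lower bound matches it up to a constant factor around every Lipschitz instance with distinct contexts and demand bounded away from 0 and 1. A second algorithm keeps the worst-case rate and has regret $O(\sqrt{TR\log T})$ whenever the true revenue curves have nondegenerate peaks. For flatter peaks, we determine the cost of keeping the worst-case rate. No shape restriction is placed on the function class or on the oracle's predictions.

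## 1 Introduction

In contextual dynamic pricing, a seller sees the features of a customer, posts a price, and learns only whether a sale occurred. The paper *Neural Dynamic Pricing: Provable and Practical Efficiency* (henceforth NDP) reduces this problem to online regression. Its main result, Theorem 5.3, states that the algorithm DP-IGW has regret $\tilde O(T^{2/3}R^{1/3})$ for adversarial contexts and realizable, Lipschitz demand.

That rate is optimal in the worst case, where revenue is almost constant over a long interval of prices. However, DP-IGW pays it on easy markets too. Even with perfect predictions, it loses $\int \Delta/(1+\gamma\Delta)\,dp$ per round, where $\Delta(p)$ is the revenue gap and $\gamma\asymp(T/R)^{1/3}$. This is of order $1/\gamma$ whenever the optimal revenue is bounded away from zero.

> **Question**: *Can a reduction to regression benefit from the shape of the true revenue curves, when that shape is unknown and the rest of the function class is arbitrary?*

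We show that it can, by weighting prices with the inverse *square* of the predicted gap. Our contributions are the following.

- Under the assumptions of NDP, Algorithm 1 has regret of order
$$\inf_{\epsilon_1,\dots,\epsilon_T>0}\Big\{\sum_t\epsilon_t+\Big(R\sum_t\int_0^1\frac{dp}{\epsilon_t+\Delta_t(p)}\Big)^{1/2}\Big\},$$
where $\Delta_t$ is the true revenue gap in round $t$ (Theorem 5.3). Discontinuous monotone demand is also covered.
- For monotone demand and logarithmic loss, a variant also replaces $T$ in the worst-case rate by the optimal total revenue (Theorem 5.4).
- Algorithm 2 has regret $O(T^{2/3}R^{1/3})$ on all instances and, with the same tuning, $O(\sqrt{TR\log T})$ on instances with nondegenerate peaks (Theorem 5.5).
- Theorem 5.6 gives matching lower bounds for Theorems 5.3 and 5.5. They hold around individual instances, even for sellers who know the function class.

| True curves | NDP | Algorithm 1 | Algorithm 2 |
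|---|---|---|---|
| Arbitrary | $T^{2/3}R^{1/3}$ | $T^{2/3}R^{1/3}$ | $T^{2/3}R^{1/3}$ |
| Gap grows at least quadratically | $T^{2/3}R^{1/3}$ | $T^{3/5}R^{2/5}$ | $T^{2/3}R^{1/3}$ |
| Quadratic peak | $T^{2/3}R^{1/3}$ | $T^{3/5}R^{2/5}$ | $\sqrt{TR\log T}$ |
| Log-concave demand, optimal revenue bounded below | $T^{2/3}R^{1/3}$ | $T^{3/5}R^{2/5}$ | $\sqrt{TR\log T}$ |
| Gap grows at least linearly | $T^{2/3}R^{1/3}$ | $\sqrt{TR\log T}$ | $\sqrt{TR\log T}$ |

## 2 Related Works

**Contextual Pricing.** Without contexts, Kleinberg & Leighton (2003) established the rate $T^{2/3}$ in the worst case and $\sqrt T$ at a nondegenerate peak, up to logarithms. Much of the contextual literature assumes that the valuation is a function of the context plus noise with a fixed law. Recent results treat Lipschitz noise (Tullii et al., 2024; Gong et al., 2024), discontinuous noise (Xu & Wang, 2026), and smooth noise with unimodal or multimodal revenue (Fan et al., 2026; Gong et al., 2026). Lykouris et al. (2025) treat finitely many buyer types by posterior sampling. We use the more general model of NDP, in which the whole demand curve may change with the context.

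**Bandits with Regression Oracles.** Inverse gap weighting is due to Abe & Long (1999) and Foster & Rakhlin (2020). Zhu & Mineiro (2022) extended it to continuous actions. Qin & Zhang (2026) handle offline oracles, and Yin et al. (2026) prove small-loss bounds. These bounds do not improve when the set of near-optimal actions is short. If rewards are known to be concave, the framework of Foster et al. (2021) gives square-root rates, with no guarantee when concavity fails. Our use of logarithmic loss in Theorem 5.4 follows Foster & Krishnamurthy (2021).

**Adapting to the Reward Geometry.** Bounds in terms of near-optimal sets go back to Auer et al. (2007) and Kleinberg et al. (2008); see also Bull (2015). The contextual version of Slivkins (2011) requires a metric on contexts.

The closest result to ours is the policy zooming bound of A. Krishnamurthy et al. (2020). It assumes i.i.d. contexts and enumerates a finite policy class. Its coefficient counts the actions taken by all near-optimal policies, so it can be maximal for a rich class even when every true curve is sharply peaked. Our bound depends on the class only through $R$. Limits on adaptation without contexts appear in Locatelli & Carpentier (2018) and Hadiji (2019).

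We borrow several tools. Inverse squared gaps arise from the Tsallis entropy, and we use the self-bounding argument of Wei & Luo (2018) and Zimmert & Seldin (2021). The integral $\int dp/(\epsilon+\Delta)$ comes from certified Lipschitz optimization (Hansen et al., 1991; Bachoc et al., 2021). Sampling from predicted level sets resembles the rule of S. K. Krishnamurthy et al. (2023). Our lower bound adapts soft covering (Cuff, 2016).

## 3 Preliminaries

**Problem Setting.** An oblivious adversary fixes contexts $x_1,\dots,x_T$, where $T\ge3$. In round $t$ the seller sees $x_t$, posts $p_t\in[0,1]$, and observes $y_t\sim\mathrm{Ber}(f^\star(x_t,p_t))$. The revenue curve is $r_t(p)=pf^\star(x_t,p)$. We assume that its maximum $r_t^*$ is attained at some $p_t^*$, and we write
$$\Delta_t(p)=r_t^*-r_t(p),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta_t(p_t).$$

**Regression Oracle.** Before each example $(x_i,p_i,y_i)$, the oracle outputs a predictor $\hat f_i$ with values in $[0,1]$. Let $\ell_i$ be the square loss or the logarithmic loss on that example.

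**Assumption 3.1.** *There is a known $R\ge1$ such that, for every possibly adaptive sequence of $T$ examples,*
$$\mathbb E\Big[\sum_i\ell_i(\hat f_i)-\inf_{f\in\mathcal F}\sum_i\ell_i(f)\Big]\le R.$$

If $f^\star\in\mathcal F$, taking conditional expectations of the losses gives
$$\mathbb E\sum_i\big(\hat f_i(x_i,p_i)-f^\star(x_i,p_i)\big)^2\le R.\tag{1}$$
For logarithmic loss it gives the stronger bound $\mathbb E\sum_i\mathrm{kl}(f^\star,\hat f_i)\le R$, where $\mathrm{kl}$ is the Bernoulli divergence (NDP, Lemma A.6). The summands are nonnegative, so these bounds hold for a run that stops early. For a freshly restarted oracle they hold conditionally on the past.

**Geometry of a Revenue Curve.** Define
$$v_t(g)=\mathrm{Leb}\{p\in[0,1]:\Delta_t(p)\le g\},\qquad N_t(\epsilon)=\int_0^1\frac{dp}{\epsilon+\Delta_t(p)}=\int_0^\infty\frac{v_t(g)\,dg}{(\epsilon+g)^2}.\tag{2}$$
The quantity $N_t(\epsilon)\le1/\epsilon$ is an effective number of competing prices at accuracy $\epsilon$.

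## 4 Algorithms

Let $\Lambda=L+1$, with $L$ as in Assumption 5.2 below. Prices come from the grid $\{1/K,2/K,\dots,1\}$, where $K=\lceil\Lambda\sqrt{T\log T}\rceil$. Let $\mu$ be the uniform distribution on the grid. All densities are relative to $\mu$. The predicted revenue is $\hat r_t(p)=p\hat f_t(x_t,p)$, and $\hat p_t$ maximizes it on the grid.

**Exploration via Inverse Squared Gaps.** Revenue cannot rise quickly with the price. Hence an overlooked peak of height $g$ has width of order at least $g$. Detecting it requires probability about $1/(\gamma g)$ on that interval, which is a density of about $1/(\gamma g^2)$.

---

**Algorithm 1**

Set $\gamma\leftarrow\Lambda$. In each round $t$:

1. Find the unique $u_t>\hat r_t(\hat p_t)$ for which $q_t(p)=\dfrac{\Lambda}{\gamma\,(u_t-\hat r_t(p))^2}$ is a probability density.
2. Post $p_t\sim q_t$ and update the oracle with $(x_t,p_t,y_t)$.
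3. Record the cost $c_t=\int q_t\,(u_t-\hat r_t)\,d\mu+1/\gamma$.
4. If the costs recorded with the current $\gamma$ sum to at least $\gamma R$, double $\gamma$ and restart the oracle.

---

**Exploration on Level Sets.** Algorithm 1 searches for hidden peaks at every scale it can afford. Algorithm 2 stops that search at a chosen scale $\epsilon$. It refines the visible peak by sampling from predicted level sets.

---

**Algorithm 2** (input $\epsilon\in[\epsilon_0,1]$, with default $\epsilon_0=(\Lambda R/T)^{1/3}$)

Set $\theta=\Lambda R/(T\epsilon^3)$, $\eta=\sqrt{R/(T\log T)}$ and $J=\lceil\log_2(1/\eta)\rceil$. In each round $t$:

1. On the grid, compute $\hat\Delta_t=\hat r_t(\hat p_t)-\hat r_t$ and $m_t=\epsilon/(\epsilon+\hat\Delta_t)$. Let $A_j=\{\hat\Delta_t\le2^j\eta\}$.
2. Form $\dfrac\theta2m_t^2+\displaystyle\sum_{j=0}^J2^{-j-2}\frac{\mathbf 1_{A_j}}{\mu(A_j)}$, which has mass at most one. Put the remaining mass on $\hat p_t$ to obtain $q_t$.
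3. Post $p_t\sim q_t$ and update the oracle.

---

**Remark.** Each round uses $K$ oracle evaluations and one update. Algorithm 1 also solves one monotone scalar equation. Both algorithms take $T$ as input. Restarting at powers of two removes this input and preserves the rates in the table up to a factor $O(\log T)$.

## 5 Theoretical Analysis

### 5.1 Instance-Dependent Regret Upper Bound

**Assumption 5.1.** $f^\star\in\mathcal F$.

**Assumption 5.2.** *For a known $L\ge0$, we have $f^\star(x,p')-f^\star(x,p)\le L(p'-p)$ for all $x$ and all $p\le p'$.*

This is one half of the Lipschitz condition of NDP. Every nonincreasing demand curve satisfies it with $L=0$. We assume $\Lambda R\le T$, since otherwise the worst-case bound exceeds $T$. In the upper bounds, $C$ denotes an absolute constant.

**Theorem 5.3.** *Under Assumptions 3.1, 5.1 and 5.2, Algorithm 1 satisfies $\mathrm{Regret}(T)\le C\,\mathcal C_T(f^\star)$, where*
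$$\mathcal C_T(f^\star):=\inf_{\epsilon_1,\dots,\epsilon_T>0}\Bigg\{\sum_{t=1}^T\epsilon_t+\sqrt{\Lambda R\sum_{t=1}^TN_t(\epsilon_t)}\Bigg\}\le2\Lambda^{1/3}T^{2/3}R^{1/3}.$$

**Discussion on Theorem 5.3.** The last inequality follows by taking $\epsilon_t=\epsilon_0$. It recovers the main theorem of NDP, including the dependence on $L$ in its proof.

Suppose that $v_t(g)=O(g^\beta)$ uniformly in $t$, with $0<\beta<1$. Then (2) gives $N_t(\epsilon)=O(\epsilon^{\beta-1})$, so
$$\mathrm{Regret}(T)=O\big(T^{\frac{2-\beta}{3-\beta}}R^{\frac1{3-\beta}}\big).$$
Quadratic growth of the gap gives $\beta=1/2$. For $\beta=1$ the bound is $O(\sqrt{TR\log T})$. The algorithm does not know $\beta$.

The bound also adapts round by round. If $n$ rounds are arbitrary and the others have $\beta=1$, it is $O(n^{2/3}R^{1/3}+\sqrt{TR\log T})$.

When sales are rare, relative gaps give a further gain. The *relative variant* of Algorithm 1 uses $K=T$, starts from $\gamma=4$, and sets
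$$q_t(p)=\frac{u_t^2}{\gamma(u_t-\hat r_t(p))^2},\qquad c_t=\int q_t\,(u_t-\hat r_t)\,d\mu.$$
If $\hat r_t$ vanishes on the grid, it takes $u_t=0$ and $q_t\equiv1$. Let $\mathrm{OPT}=\sum_tr_t^*\le T$.

**Theorem 5.4.** *Suppose that Assumptions 3.1 and 5.1 hold with logarithmic loss and that demand is nonincreasing in the price. The relative variant satisfies*
$$\mathrm{Regret}(T)\le CR+C\inf_{\epsilon_1,\dots,\epsilon_T>0}\Bigg\{\sum_t\epsilon_t+\sqrt{R\sum_t(r_t^*)^2N_t(\epsilon_t)}\Bigg\}=O\big(R+\mathrm{OPT}^{2/3}R^{1/3}\big).$$

### 5.2 Square-Root Regret with a Worst-Case Guarantee

Let $D\in[1,\infty]$ be the least constant such that
$$\frac{v_t(g')}{g'}\le D\,\frac{v_t(g)}{g}\qquad\text{for all }t\text{ and all }0<g\le g'.$$
Concave revenue curves have $D=1$. A finite $D$ requires neither concavity nor a unique peak.

**Theorem 5.5.** *Under Assumptions 3.1, 5.1 and 5.2, Algorithm 2 satisfies*
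$$\mathrm{Regret}(T)\le C\min\Bigg\{T\epsilon,\ \ D\sqrt{TR\log T}+\frac{\Lambda R}{T\epsilon}\sum_{t=1}^TN_t(\epsilon)\Bigg\}.$$

**Discussion on Theorem 5.5.** With $\epsilon=\epsilon_0$, the first bound is the rate of NDP. Now suppose that, for some $0<\beta<1$ and $a_1,a_2>0$,
$$a_1g^\beta\le v_t(g)\le a_2g^\beta\qquad\text{for all }t\text{ and all }0<g\le1.\tag{3}$$
Then $D\le a_2/a_1$, and the second bound is $O(\sqrt{TR\log T}+R\epsilon^{\beta-2})$. At $\epsilon=\epsilon_0$ this is
$$O\big(\sqrt{TR\log T}+T^{\frac{2-\beta}3}R^{\frac{1+\beta}3}\big).\tag{4}$$

A nondegenerate peak, $\Delta_t(p)\asymp(p-p_t^*)^2$, has $\beta=1/2$. The regret is then $O(\sqrt{TR\log T})$. Lemma C.2 gives the same rate for log-concave demand with optimal revenue bounded below. With an oracle of polylogarithmic regret, the regime NDP considers for neural networks, these markets have regret $\tilde O(\sqrt T)$ in place of $\tilde O(T^{2/3})$.

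### 5.3 Lower Bounds around Every Instance

Fix distinct contexts $x_1,\dots,x_T$. Fix a demand function $f_0$ that is $L$-Lipschitz in the price and takes values in $[\nu,1-\nu]$, where $\nu>0$. Here $\Delta_t$, $v_t$ and $N_t$ refer to $f_0$.

Choose $\lambda>0$ and $0<g_0\le\nu^2/8$ such that every $\min\{\Delta_t,2g_0\}$ is $\lambda$-Lipschitz. The choice $\lambda=L+1$ always works. Call a class $\mathcal F$ *admissible* if:

- $f_0\in\mathcal F$ and $\log|\mathcal F|\le R$;
- $f-f_0$ is $(8\lambda/\nu)$-Lipschitz in the price for every $f\in\mathcal F$.

For such a class, the aggregating algorithm has regret at most $\log|\mathcal F|$ under either loss (Vovk, 1995). All assumptions of NDP therefore hold.

**Theorem 5.6.** *There are $c,C>0$, depending only on $L,\nu,\lambda,g_0$ and, in (b), on $a_1,a_2,\beta$, such that the following hold whenever $8\log T\le R\le cT$.*

*(a) There is an admissible class with $\mathcal C_T(f)\le C\,\mathcal C_T(f_0)$ for all $f\in\mathcal F$, on which every policy satisfies*
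$$\max_{f\in\mathcal F}\mathrm{Regret}_f(T)\ge c\,\mathcal C_T(f_0).$$

*(b) Suppose that (3) holds and $3\le B\le cT$. There is an admissible class such that every policy with $\max_{f\in\mathcal F}\mathrm{Regret}_f(T)\le B$ satisfies*
$$\mathrm{Regret}_{f_0}(T)\ge cR\,(T/B)^{2-\beta}.$$

**Discussion on Theorem 5.6.** By part (a) and Theorem 5.3, the minimax regret on this class is $\Theta(\mathcal C_T(f_0))$, with no logarithmic gap. Algorithm 2 can do better at $f_0$ itself because it accepts more regret at other members of the class.

Part (b), with $B\asymp T\epsilon$, shows that the term $R\epsilon^{\beta-2}$ is necessary. In particular, any method that always guarantees $O(T^{2/3}R^{1/3})$ must pay the second term of (4). Among such methods, (4) is optimal up to $\sqrt{\log T}$ for every $\beta\le1/2$. Quadratic peaks are thus the flattest for which the square-root rate is compatible with worst-case optimality.

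If $f_0$ has slope at most $-8\lambda/\nu$, every curve in $\mathcal F$ is nonincreasing. For example, this holds for $f_0=3/4-p/2$ when $\lambda$ and $g_0$ are small enough.

## A Proof of Theorem 5.3

Write $h=\Lambda/K$ and
$$\mathrm{reg}_t=\int q_t\Delta_t\,d\mu,\qquad \mathcal E_t=\int q_t(p)\big(\hat f_t(x_t,p)-f^\star(x_t,p)\big)^2d\mu(p),\qquad s_t=\int\sqrt{q_t}\,d\mu\le1.$$
We drop $t$ when discussing one round. The error $e=|\hat r-r|$ satisfies $\int qe^2d\mu\le\mathcal E$.

For $p\le p'$, Assumption 5.2 gives $r(p')-r(p)\le(p'-p)+pL(p'-p)$. Hence
$$\Delta(p)\le\Delta(p')+\Lambda(p'-p).\tag{5}$$

**Lemma A.1.** *Let $w(g)=\mu\{\Delta\le g\}$. Then:*

1. *$v(g)\ge g/\Lambda$ for $0\le g\le1$.*
2. *$w(g)\le v(g+h)$, and $\int(\epsilon+h+\Delta)^{-1}d\mu\le N(\epsilon)$.*
3. *$v(g)\le w(g+h)$.*

*Proof.* (1) If $g\ge r^*$, then $v(g)=1$. Otherwise $g/\Lambda<r^*\le p^*$, and (5) gives $\Delta\le g$ on $[p^*-g/\Lambda,p^*]$.

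(2) For each grid point $p'$, (5) gives $\Delta\le\Delta(p')+h$ on $(p'-1/K,p']$. Sum over these disjoint cells.

(3) If some $p<1/K$ has $\Delta(p)\le g$, then $r^*\le g+h$ and $w(g+h)=1$. Otherwise, each $p$ with $\Delta(p)\le g$ lies in $[p',p'+1/K)$ for a grid point $p'$. By (5), that point has $\Delta(p')\le g+h$. ∎

**Lemma A.2.** *If $u>\hat r(\hat p)$ and $q\ge\Lambda/(\gamma(u-\hat r)^2)$ on the grid, then $r^*-u\le h+\gamma\mathcal E$.*

*Proof.* Let $g=r^*-u\le1$, and assume $g>h$. At a grid point with $\Delta\le g$ we have $r\ge u$. There $e\ge u-\hat r$, so $qe^2\ge\Lambda/\gamma$. Lemma A.1 now gives
$$\gamma\mathcal E\ge\Lambda w(g)\ge\Lambda v(g-h)\ge g-h.\qquad∎$$

**Lemma A.3.** *For deterministic $b_t\ge0$ and $\epsilon_t>0$,*
$$\Big(\mathbb E\sum_tb_ts_t\Big)^2\le\Big(\sum_t\epsilon_t+Th+\mathrm{Regret}(T)\Big)\sum_tb_t^2N_t(\epsilon_t).$$

*Proof.* Write $b_t\sqrt{q_t}$ as the product of $\sqrt{q_t(\epsilon_t+h+\Delta_t)}$ and $b_t/\sqrt{\epsilon_t+h+\Delta_t}$. Apply Cauchy–Schwarz jointly over the round, the price and the randomness. Then use Lemma A.1(2). ∎

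**Proof of Theorem 5.3.** Decompose
$$\mathrm{reg}=(r^*-u)+\int q(u-\hat r)\,d\mu+\int q(\hat r-r)\,d\mu.\tag{6}$$
The last term is at most $\sqrt{\mathcal E}\le\gamma\mathcal E+1/\gamma$. Also $u-\hat r=\sqrt{\Lambda/(\gamma q)}$. With Lemma A.2 we obtain
$$\mathrm{reg}_t\le h+2\gamma\mathcal E_t+c_t,\qquad c_t=\sqrt{\Lambda/\gamma}\,s_t+1/\gamma\le2.$$

Call the rounds sharing one value of $\gamma$ a *phase*. The costs in a phase sum to at most $\gamma R+2\le3\gamma R$. By (1), conditionally on the history at its start, the expected sum of $\mathcal E_t$ over a phase is at most $R$.

Let $\Gamma$ be the value of $\gamma$ in round $T$. The values of $\gamma$ over all started phases sum to at most $2\Gamma$. Therefore
$$\mathrm{Regret}(T)\le Th+10R\,\mathbb E\Gamma.\tag{7}$$

Put $S=\sum_ts_t$. If $\Gamma>\Lambda$, the phase with $\gamma=\Gamma/2$ was completed, so $\gamma R\le\sqrt{\Lambda/\gamma}\,S+T/\gamma$. One of the two terms on the right is at least $\gamma R/2$. Thus $\gamma R\le\max\{(4\Lambda RS^2)^{1/3},\sqrt{2TR}\}$. Jensen's inequality gives
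$$R\,\mathbb E\Gamma\le\Lambda R+2\sqrt{2TR}+2\big(4\Lambda R(\mathbb ES)^2\big)^{1/3}.\tag{8}$$

Fix $\epsilon_1,\dots,\epsilon_T>0$ and let $Q=\sum_t\epsilon_t+\sqrt{\Lambda R\sum_tN_t(\epsilon_t)}$. If at least half the $\epsilon_t$ exceed 1, then $Q\ge T/2$. Otherwise $\sum_tN_t(\epsilon_t)\ge T/4$. In both cases $Q\ge\frac12\sqrt{\Lambda RT}$. Hence $Th$, $\Lambda R$ and $\sqrt{TR}$ are each at most $2Q$.

Combining (7), (8) and Lemma A.3 with $b_t=1$ gives
$$\mathrm{Regret}(T)\le CQ+CQ^{2/3}\big(Q+\mathrm{Regret}(T)\big)^{1/3}.$$
Young's inequality yields $\mathrm{Regret}(T)\le C'Q$. Take the infimum over the $\epsilon_t$. ∎

## B Proof of Theorem 5.4

Here $\Lambda=1$ and $h=1/T$. In one round, write $f=f^\star(x_t,\cdot)$ and define
$$d=\frac{(f-\hat f)^2}{\max\{f,\hat f\}}\quad(\text{with }0/0=0),\qquad\mathcal E'=\int qd\,d\mu.$$
The identity $\mathrm{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}dx$ gives $d\le2\,\mathrm{kl}(f,\hat f)$. So the conditional expected sum of $\mathcal E'_t$ over a phase is at most $2R$.

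*The first term of (6).* Suppose $u>0$. At a grid point with $r\ge u$, we have $d=(r-\hat r)^2/(pr)$ and $(r-\hat r)/(u-\hat r)\ge r/u$. Hence $\gamma qd\ge r/p=f(p)$. This also holds when $u=0$, since then $q=1$ and $d=f$.

If $u<r^*$, monotonicity gives $r\ge u$ and $f\ge f(p^*)$ on $(u/f(p^*),p^*]$. This interval has $\mu$-measure at least its length minus $h$. Therefore $r^*-u\le h+\gamma\mathcal E'$.

*The other terms of (6).* The middle term is $c_t=us/\sqrt\gamma$. Since $q\ge1/\gamma$ and $\gamma\ge4$, we have $u/\gamma\le c_t\le u/2$. The upper bound implies $u\le2\int q\hat r\,d\mu\le2$, so $c_t\le1$.

Where $\hat r>r$, we have $(\hat r-r)^2=p\hat rd\le ud$. The last term of (6) is thus at most $\sqrt{u\mathcal E'}\le\gamma\mathcal E'+c_t$. The same estimate gives $u\le2r^*+2\sqrt{u\mathcal E'}$. Consequently,
$$\mathrm{reg}_t\le h+2\gamma\mathcal E'_t+2c_t,\qquad u_t\le4r_t^*+4\mathcal E'_t.$$

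*Summation.* Put $X=R\,\mathbb E\Gamma$ and $S'=\mathbb E\sum_tr_t^*s_t$. Summing over phases as in (7) gives $\mathrm{Regret}(T)\le1+CX$. There are at most $\Gamma$ phases, so $\mathbb E\sum_tu_ts_t\le4S'+8X$.

A completed phase satisfies $\gamma^{3/2}R\le\sum_tu_ts_t$. By Jensen's inequality,
$$X\le4R+2R^{1/3}(4S'+8X)^{2/3},$$
which implies $X\le C\big(R+(RS'^2)^{1/3}\big)$.

Let $Q=R+\sum_t\epsilon_t+\sqrt{R\sum_t(r_t^*)^2N_t(\epsilon_t)}$. Lemma A.3 with $b_t=r_t^*$ gives $RS'^2\le Q^2(Q+\mathrm{Regret}(T))$. Young's inequality again yields $\mathrm{Regret}(T)\le CQ$.

For the last bound in the theorem, take $\epsilon_t=r_t^*(R/\mathrm{OPT})^{1/3}$ and use $N_t(\epsilon)\le1/\epsilon$. In rounds with $r_t^*=0$, let $\epsilon_t\downarrow0$. ∎

## C Proof of Theorem 5.5

The parameters satisfy $h\le\eta\le\sqrt{R/T}\le\epsilon$ and $\theta\le1$. In one round, put $\delta=r^*-\hat r(\hat p)$ and $\tau_j=2^j\eta$. On the grid,
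$$r-\hat r=\delta+\hat\Delta-\Delta.\tag{9}$$
On $A_j$ we have $q\ge\eta/(4\tau_j\mu(A_j))$.

**Lemma C.1.** *If $D<\infty$, then $\delta\le4\eta+2^{11}D\,\mathcal E/\eta$.*

*Proof.* Assume $\delta>4\eta$. Let $j_0$ be the least index with $\tau_{j_0}\ge\delta$. It exists because $\tau_J\ge1$, and it satisfies $\tau_{j_0}<2\delta$.

Suppose that for some $j\ge j_0$, at least half of $A_j$ has $e>\tau_j$. Then $\mathcal E\ge\eta\tau_j/8\ge\eta\delta/8$, and we are done.

Otherwise, let $O$ be the set of grid points with $\Delta\le\delta/2$. Lemma A.1 gives $\mu(O)\ge v(\delta/4)>0$. For every $j\ge j_0$, at least half of $A_j$ has $e\le\tau_j$, and hence $\Delta\le3\tau_j$ by (9). Lemma A.1 and the definition of $D$ give
$$\mu(A_j)\le2v(4\tau_j)\le\frac{32D\tau_j}{\delta}\,v(\delta/4)\le\frac{32D\tau_j}{\delta}\,\mu(O).$$

For $p\in O$, let $j\ge j_0$ be the least index with $p\in A_j$. By (9), $e(p)\ge\delta/2+\hat\Delta(p)\ge\tau_j/4$. Therefore
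$$q(p)e(p)^2\ge\frac{\eta\tau_j}{64\,\mu(A_j)}\ge\frac{\eta\delta}{2^{11}D\,\mu(O)}.$$
Integrating over $O$ proves the lemma. ∎

**Proof of Theorem 5.5.** Let $M=\int m\,d\mu\le1$. From (9) and $m\hat\Delta\le\epsilon$,
$$\mathrm{reg}\le\delta+\frac{(J+1)\eta}4+\frac{\theta\epsilon M}2+\sqrt{\mathcal E}.\tag{10}$$
By (1), $\mathbb E\sum_t\mathcal E_t\le R$, and so $\mathbb E\sum_t\sqrt{\mathcal E_t}\le\sqrt{TR}$.

*First bound.* Since $q\ge\theta m^2/2$, Lemma A.2 applies with $u=\hat r(\hat p)+\epsilon$ and $\gamma=2T\epsilon/R$. It gives $\delta\le2\epsilon+2T\epsilon\,\mathcal E/R$. Also $(J+1)\eta\le C\eta^{2/3}\le C\epsilon$. Summing (10) yields $\mathrm{Regret}(T)\le CT\epsilon$.

*Second bound.* Write $N=N(\epsilon)$. Cauchy–Schwarz and Lemma A.1(2) give
$$M^2\le N\int m^2(\epsilon+h+\Delta)\,d\mu\le N\big(2\epsilon M+2\,\mathrm{reg}/\theta\big).$$
Hence $M\le2\epsilon N+\sqrt{2N\,\mathrm{reg}/\theta}$. By the AM–GM inequality,
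$$\frac{\theta\epsilon M}2\le\frac54\theta\epsilon^2N+\frac12\mathrm{reg}.$$
Insert this bound and Lemma C.1 into (10), move $\mathrm{reg}/2$ to the left, and sum over rounds:
$$\mathrm{Regret}(T)\le C\Big(T\eta(J+1)+\frac{DR}\eta+\sqrt{TR}+\theta\epsilon^2\sum_tN_t(\epsilon)\Big).$$
Substituting $\eta$ and $\theta$, and using $J=O(\log T)$, completes the proof. ∎

**Lemma C.2.** *Under Assumption 5.2, suppose that every $f^\star(x_t,\cdot)$ is log-concave and $r_t^*\ge r_0>0$. Then $v_t(g)\le2\sqrt{3g/r_0}$ and $D\le2\Lambda/r_0$.*

*Proof.* The function $\psi=\log(r^*/r)$ is 1-strongly convex on its domain, because $-\log p$ is. So $\psi(p)\ge(p-p^*)^2/2$. It follows that $\Delta=r^*(1-e^{-\psi})\ge r^*(p-p^*)^2/3$, which bounds $v$.

For $D$, it suffices to consider $g\le g'$ with $g\le1$. If $g'\le r^*/2$, then $\psi\le2g'/r^*$ on $\{\Delta\le g'\}$. Shrink this set towards $p^*$ by the factor $g/(2g')$. On the image, convexity gives $\Delta\le r^*\psi\le g$. Hence $v(g')/g'\le2v(g)/g$.

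If $g'>r^*/2$, Lemma A.1(1) gives $v(g')/g'\le2/r^*\le(2\Lambda/r^*)\,v(g)/g$. ∎

## D Proof of Theorem 5.6

We plant bumps with random signs, independently across rounds. Averaged over the bumps, the observations have exactly the same law as under $f_0$. We then sample about $e^R$ bump patterns to form the class. Let $c_0=\nu^4\lambda/128$, and assume $R\ge8\log T$ with $T$ sufficiently large. The hypothesis $8\log T\le cT$ ensures this when $c$ is small.

**Lemma D.1.** *Let $\gamma>0$, $\epsilon_t\ge0$ and $G_t=\epsilon_t+\Delta_t$. Let $U_t\subseteq\{0<G_t\le g_0\}$ be measurable sets with $\int_{U_t}G_t^{-2}\le\gamma$. Suppose that*
$$W:=\frac1\gamma\sum_t\int_{U_t}\frac{dz}{G_t(z)}\ge\max\Big\{128,\frac{6T}{\lambda\gamma}\Big\}.$$
*Then there is an admissible class with the following two properties.*

1. *Every $f\in\mathcal F$ satisfies $\sum_t\|f(x_t,\cdot)-f_0(x_t,\cdot)\|_\infty\le32W/\nu$.*
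2. *Every policy with $\mathrm{Regret}_{f_0}(T)+\sum_t\epsilon_t\le c_0\gamma R/2$ has $\max_{f\in\mathcal F}\mathrm{Regret}_f(T)\ge W/43$.*

*Proof.* **Step 1: bumps.** For $z\in U_t$, define
$$b_{t,z}(p)=\frac4\nu\big(G_t(z)-2\lambda|p-z|\big)_+,\qquad I_{t,z}=\{p\in[0,1]:b_{t,z}(p)>0\}.$$
The bump is $(8\lambda/\nu)$-Lipschitz and has height at most $\nu/2$.

Since $r_t^*\ge\nu$, we have $z\ge r_t(z)\ge\nu/2$. Adding the bump therefore raises the revenue at $z$ by at least $2G_t(z)$. Every price outside $I_{t,z}$ then has gap at least $G_t(z)$.

By the choice of $\lambda$, $p\in I_{t,z}$ implies $\frac12G_t(z)\le G_t(p)\le\frac32G_t(z)$. Hence, for each fixed $p$,
$$\mathrm{Leb}\{z\in U_t:p\in I_{t,z}\}\le\frac{2G_t(p)}\lambda,\qquad\int_{\{z\in U_t:\,p\in I_{t,z}\}}\frac{dz}{G_t(z)}\le\frac3\lambda.\tag{11}$$

Define a law $\Pi$ on demand functions, independently for each $t$. Draw $z_t$ from the sub-probability density $1/(\gamma G_t^2)$ on $U_t$, and draw a uniform sign $\sigma_t$. Set $f(x_t,\cdot)=f_0(x_t,\cdot)+\sigma_tb_{t,z_t}$. With the remaining probability, leave the curve unchanged. Let $Y(f)$ be the sum of $G_t(z_t)$ over the perturbed rounds, so that $\mathbb E_\Pi Y=W$.

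**Step 2: one trajectory.** Fix $\omega=(p_t,y_t)_{t\le T}$. Under any policy, the likelihood ratio of $f$ to $f_0$ is $\mathcal L(f,\omega)=\prod_t(1+Z_t)$. Here $Z_t=(f-f_0)/f_0$ if $y_t=1$ and $Z_t=(f_0-f)/(1-f_0)$ if $y_t=0$, evaluated at $(x_t,p_t)$.

Under $\Pi$ the $Z_t$ are independent and symmetric, with $|Z_t|\le4G_t(z_t)/\nu^2\le1/2$. By (11),
$$\mathbb E_\Pi Z_t^2\le\frac{32\,G_t(p_t)}{\nu^4\lambda\gamma}.$$
The tilted law $\tilde\Pi=\mathcal L(\cdot,\omega)\,\Pi$ is a product probability measure. It leaves the law of each $z_t$ unchanged.

Call $\omega$ *cheap* if $\sum_tG_t(p_t)\le c_0\gamma R$. Let $\rho(f,\omega)$ be the total gap of the prices in $\omega$ under $f$. For cheap $\omega$, each of the following events has $\tilde\Pi$-probability at most $1/8$.

- $\mathcal L>8e^{R/4}$. This follows from Markov's inequality, since $\mathbb E_{\tilde\Pi}\mathcal L=\prod_t(1+\mathbb E_\Pi Z_t^2)\le e^{R/4}$.
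- $Y>8W$. This also follows from Markov's inequality.
- $\rho<W/8$. To see this, let $X$ be the sum of $G_t(z_t)$ over perturbed rounds with $\sigma_t=1$ and $p_t\notin I_{t,z_t}$. Step 1 gives $\rho\ge X$. In these rounds $Z_t=0$, so (11) gives $\mathbb E_{\tilde\Pi}X\ge\frac12\big(W-3T/(\lambda\gamma)\big)\ge W/4$. The summands are independent and lie in $[0,1]$. Chebyshev's inequality bounds the probability by $16/W\le1/8$.

Consequently, the function
$$H(f,\omega)=\min\{\mathcal L,8e^{R/4}\}\cdot\min\{1,8\rho/W\}\cdot\mathbf 1\{Y\le8W\}$$
satisfies $\mathbb E_\Pi H(f,\omega)\ge5/8$ for every cheap $\omega$.

**Step 3: one class for all trajectories.** All the curves are uniformly Lipschitz, with values in $[\nu/2,1-\nu/2]$. Thus $\log\mathcal L$ and $\rho$ are $C$-Lipschitz in each price. For fixed labels, $H$ is $CTe^{R/4}$-Lipschitz in the sup norm of the price vector. Hence there is a net of at most $\exp(CTR)$ trajectories that approximates $H$ within $1/16$, uniformly in $f$.

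Draw $f_1,\dots,f_n$ independently from $\Pi$, where $n=\lfloor e^R\rfloor-1$. By Hoeffding's inequality, the probability that the empirical mean of $H$ falls $1/8$ below its expectation at some net point is at most
$$\exp\big(CTR-ne^{-R/2}/2048\big).$$
This is less than one for large $T$, because $e^{R/2}\ge T^2R/4$. So some sample satisfies
$$\frac1n\sum_{i=1}^nH(f_i,\omega)\ge\frac38\qquad\text{for every cheap }\omega.$$
Let $\mathcal F$ consist of $f_0$ and those $f_i$ with $Y(f_i)\le8W$. This class is admissible and has property 1.

For a policy as in property 2, Markov's inequality shows that $\omega$ is cheap with probability at least $1/2$ under $f_0$. Changing measure gives
$$\max_{f\in\mathcal F}\mathrm{Regret}_f(T)\ge\frac1n\sum_{i:\,Y(f_i)\le8W}\mathbb E_{f_0}\big[\mathcal L(f_i,\omega)\rho(f_i,\omega)\big]\ge\frac W8\cdot\frac38\cdot\frac12\ge\frac W{43}.\qquad∎$$

**Proof of Theorem 5.6(a).** For $\gamma\ge1$, define $\epsilon_t>0$ by $\int_0^1(\epsilon_t+\Delta_t)^{-2}dp=\gamma$. Lemma A.1(1) shows that the integral diverges as $\epsilon_t\downarrow0$. The solution therefore exists, is unique, and is continuous in $\gamma$. It minimizes the convex function $\epsilon\mapsto\epsilon+N_t(\epsilon)/\gamma$, and it satisfies
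$$\epsilon_t\le\gamma^{-1/2},\qquad\epsilon_t\le N_t(\epsilon_t)/\gamma,\qquad\tfrac12\le N_t(\epsilon_t)\le\sqrt\gamma.$$

Put $\bar W=\gamma^{-1}\sum_tN_t(\epsilon_t)$. Then $\sum_t\epsilon_t\le\bar W$ and $T/(2\gamma)\le\bar W\le T/\sqrt\gamma$. By continuity, we can choose $\gamma\ge1$ with $\bar W=c_0\gamma R/4$. This choice has $\gamma^2\ge2T/(c_0R)$, so $\gamma$ is as large as needed when $c$ is small.

Take $U_t=\{G_t\le g_0\}$. By (2) and Lemma A.1(1),
$$N_t(\epsilon_t)\ge\frac{\log(1/\epsilon_t)}{4\Lambda}\ge\frac{\log\gamma}{8\Lambda},\qquad\int_{U_t}G_t^{-1}\ge N_t(\epsilon_t)-\frac1{g_0}.$$
For large $\gamma$, Lemma D.1 therefore applies with $\bar W/2\le W\le\bar W$. Every policy has either $\mathrm{Regret}_{f_0}(T)>\bar W$ or $\max_f\mathrm{Regret}_f(T)\ge\bar W/86$.

It remains to compare $\bar W$ with $\mathcal C_T$. For $f\in\mathcal F$, set $\epsilon'_t=\epsilon_t+2\|f(x_t,\cdot)-f_0(x_t,\cdot)\|_\infty$. The gaps under $f$ satisfy $\epsilon'_t+\Delta^f_t\ge\epsilon_t+\Delta_t$. Property 1 gives
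$$\mathcal C_T(f)\le\bar W+64\bar W/\nu+C\sqrt{R\gamma\bar W}\le C'\bar W.$$
This includes $f=f_0$, which proves the regret lower bound.

Conversely, for arbitrary $\epsilon''_t>0$, the minimizing property of $\epsilon_t$ gives
$$\bar W\le\sum_t\epsilon''_t+\frac1\gamma\sum_tN_t(\epsilon''_t)=\sum_t\epsilon''_t+\frac{c_0R}{4\bar W}\sum_tN_t(\epsilon''_t).$$
Solving this quadratic inequality and taking the infimum yields $\bar W\le C\,\mathcal C_T(f_0)$. Hence $\mathcal C_T(f)\le C''\mathcal C_T(f_0)$ for all $f\in\mathcal F$. ∎

**Proof of Theorem 5.6(b).** Set
$$k=(2a_2/a_1)^{1/\beta},\quad g=44k^{1+\beta}B/T,\quad\epsilon_t=0,\quad U_t=\{g<\Delta_t\le kg\},\quad\gamma=a_2k^\beta g^{\beta-2}.$$
For small $c$ we have $kg\le g_0$. Condition (3) gives $a_2g^\beta\le\mathrm{Leb}(U_t)\le a_2k^\beta g^\beta$. Hence
$$\int_{U_t}\Delta_t^{-2}\le\gamma,\qquad\int_{U_t}\Delta_t^{-1}\ge\frac{a_2g^{\beta-1}}k\ge\frac6\lambda,$$
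where the last step holds for small $c$. Moreover, $W\ge Tg/k^{1+\beta}=44B\ge128$.

Lemma D.1 applies, and $W/43>B$. A policy with regret at most $B$ throughout $\mathcal F$ must therefore have $\mathrm{Regret}_{f_0}(T)>c_0\gamma R/2\ge cR(T/B)^{2-\beta}$. ∎
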